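\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\fil}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\GM}{GM}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Parallel Sequential Change Detection\\ when Changes Propagate through a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies change detection in $K$ parallel data streams when a stream that has changed can pass the change to others until it is deactivated. Detection delay then creates new change points, so the decisions alter the process being monitored. We ask how many streams can be kept active and unchanged, and obtain three results. First, we give an upper bound for all sequential decisions, allowing heterogeneous streams and any undirected network with small edge weights. Second, we propose a procedure that attains the bound to first order when the weights are polynomially small in $K$, and within a factor of two on sparse networks of large degree. In the first case, the optimum at time $t$ is the size of the largest fractional subnetwork whose information-weighted spectral radius is at most $1/\log\min\{t,\log K\}$. For a well-mixed network with propagation rate $\beta$ and Kullback--Leibler number $I$, the number of streams that can be saved forever is thus $(1+o(1))KI/(\beta\log\log K)$. Finally, on that network, every procedure that controls the local false discovery rate at all times saves at most $(2+o(1))KI/(\beta\log K)$ streams, a vanishing fraction of the optimum.
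\end{abstract}

\section{Introduction}

The classical theory of sequential change detection rests on one trade-off. If false alarms are to occur about once in $n$ observations, the smallest possible detection delay is about $(\log n)/I$, where $I$ is the Kullback--Leibler number of the change \cite{page,lorden,lai}. The change point itself is exogenous: nothing that the decision maker does affects it.

The same is true in the theory of parallel change detection, where each of many streams has its own change point and a detected stream is switched off for good. Chen, Zhang and Poor \cite{czp} control a false discovery rate (FDR) aggregated over time. Chen and Li \cite{cl} control a local false non-discovery rate (LFNR) and prove that a myopic rule is optimal at all times simultaneously. Lu, Chen and Li \cite{lcl} extend this theorem to general priors and performance measures, and propose controlling a local false discovery rate (LFDR) in every period. Both uniform optimality theorems require independent, identically distributed streams. Non-Bayesian error criteria are developed in \cite{dr}, and \cite{hk} is a recent survey.

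In many applications a stream is deactivated because it endangers the others. A compromised computer attacks its neighbors, and an infected herd infects nearby farms. The extension to change points that propagate is left open in the conclusions of \cite{lcl}. Once propagation is combined with deactivation, the problem changes in kind. A false alarm costs one stream, while a late detection produces further changes, each of which must be detected in turn.

Two lines of earlier work are related. The first monitors a spreading change without intervening. Its aim is to raise one alarm \cite{rv,zou} or to locate the source \cite{sp}. The second concerns epidemic control. When the infectious period is given, the spectral radius of the network bounds the size of an outbreak \cite{dgm}, and vaccination can be formulated as minimizing a spectral radius \cite{ddz}. The closest work with noisy observations is that of Hoffmann and Caramanis \cite{hc}, who show that noise can greatly increase the budget needed to cure an epidemic on a binary tree. To our knowledge, no sharp limit is known when the infectious period is itself the delay of a detection procedure.

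The contributions of this paper are as follows.
\begin{itemize}
\item We bound the expected number of active pre-change streams under every sequential decision by a deterministic quantity, the capacity of the network (Theorem~\ref{thm:upper}). The decision may use all the data and full knowledge of the network. No false alarm constraint is imposed, and no expansion or block structure is assumed.

\item We propose a procedure that combines random thinning, CUSUM charts and a form of contact tracing (Theorem~\ref{thm:lower}). On networks with polynomially small weights it attains the bound, including the constant. A single procedure does so at all times $t\ge\log K$ (Corollary~\ref{cor:main}).

\item We determine what compound risk control costs in this setting. An LFNR constraint above the rate of spontaneous change is asymptotically free (Proposition~\ref{prop:lfnr}). LFDR control at any fixed level can forfeit almost all the streams that could be saved (Theorem~\ref{thm:lfdr}). This occurs even when an optimal procedure has aggregated FDR tending to zero (Corollary~\ref{cor:fdr}).
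\end{itemize}

Section~\ref{sec:setup} gives the model and defines the capacity. Section~\ref{sec:method} describes the procedure, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} discusses what remains open. The proofs are in the Appendix.

\section{Problem Setup}\label{sec:setup}

\subsection{Model Assumptions}

Stream $k\in\langle K\rangle=\{1,\dots,K\}$ has a change point $\tau_k\in\{0,1,\dots,\infty\}$ and pre- and post-change densities $p_k$ and $q_k$. Spontaneous changes follow a prior $\pi$ on $\{0,1,\dots,\infty\}$. Write
\[
\bar\pi_t=\pi_\infty+\sum_{t\le s<\infty}\pi_s,\qquad \lambda_t=\log(\bar\pi_t/\bar\pi_{t+1}).
\]
Propagation is described by a matrix $A=(a_{jk})$ of nonnegative weights.

Let $S_t$ be the set of active streams at time $t$, with $S_1=\langle K\rangle$. Initially, each stream independently has $\tau_k=0$ with probability $\pi_0$. Each period $t\ge1$ then has three steps.
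\begin{enumerate}
\item Given the past, the $X_{k,t}$ are drawn independently, from $p_k$ if $\tau_k\ge t$ and from $q_k$ if $\tau_k<t$. They are observed for $k\in S_t$.
\item The decision maker selects $S_{t+1}\subset S_t$. This set is measurable with respect to the $\sigma$-field $\fil_t$ generated by the observations so far and an independent random seed.
\item Put
\begin{equation}\label{eq:pressure}
B_t=\{j\in S_{t+1}:\tau_j<t\},\qquad h_{k,t}=\sum_{j\in B_t}a_{jk}.
\end{equation}
Given the past, each stream with $\tau_k\ge t$ independently has $\tau_k=t$ with probability $1-\exp(-\lambda_t-h_{k,t})$.
\end{enumerate}
We call $h_{k,t}$ the pressure on stream $k$, and set $B_0=\emptyset$. The class of all sequential decisions is denoted by $\mathcal D$, and $N_k=\sup\{t:k\in S_t\}$ is the deactivation time of stream $k$. When $A=0$, this is the model of \cite{lcl} with time-homogeneous densities.

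The following assumptions hold throughout, for a fixed $\kappa>1$.

\begin{assump}\label{a:prior}
$\pi_0>0$, $\pi_\infty>0$, and $\bar\pi_t-\pi_\infty\le\kappa e^{-t/\kappa}$ for all $t$.
\end{assump}

\begin{assump}\label{a:dens}
For each $k$, the densities $p_k$ and $q_k$ have the same support, and
$\int q_k^2/p_k\le\kappa$, $\int p_k^2/q_k\le\kappa$, and $\int\sqrt{p_kq_k}\le e^{-1/\kappa}$.
\end{assump}

\begin{assump}\label{a:net}
$A$ is symmetric, with row sums at most $\kappa$. Its entries are at most $1/d$, and each row has at most $\Delta$ nonzero entries, where $3\le d\le\Delta\le K$.
\end{assump}

Assumptions~\ref{a:prior} and \ref{a:dens} cover the simulations and the heterogeneous case study in \cite{lcl}. They also allow all spontaneous changes to occur at time $0$. By Jensen's inequality, $I_k=\int q_k\log(q_k/p_k)$ lies in $[2/\kappa,\log\kappa]$. We write
\[
\Lambda_k(s,t)=\prod_{r=s+1}^{t}\frac{q_k(X_{k,r})}{p_k(X_{k,r})}.
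\]
The letters $c$ and $C$ denote positive constants that depend only on $\pi$ and $\kappa$ and may change from line to line.

\subsection{Performance Measures and Optimality Criteria}

The streams saved at time $t$ form the set
\[
G_t=\{k\in S_{t+1}:\tau_k>t\},\qquad G_\infty=\bigcap_t G_t .
\]
These sets decrease in $t$. The size $|G_t|$ is the incremental run length of \cite{lcl}, whose posterior mean is a utility in that paper. We study
\[
V_t=\sup_{\delta\in\mathcal D}\EE_\delta|G_t|,\qquad 1\le t\le\infty .
\]

\begin{definition}
A sequence of decisions $\delta$ is \emph{asymptotically uniformly optimal} over a range of times if $\EE_\delta|G_t|/V_t\to1$ uniformly over $t$ in that range.
\end{definition}

We also use two risk processes from \cite{cl,lcl}:
\[
\mathrm{LFNR}_t=\frac{\EE(|B_t|\mid\fil_t)}{|S_{t+1}|\vee1},\qquad
\mathrm{LFDR}_t=\frac{\sum_{k\in S_t\setminus S_{t+1}}\PP(\tau_k\ge t\mid\fil_t)}{|S_t\setminus S_{t+1}|\vee1}.
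\]
The classes $\mathcal D^{\rm LFNR}_\alpha$ and $\mathcal D^{\rm LFDR}_\alpha$ consist of the decisions that keep the respective risk at most $\alpha$ almost surely for all $t$.

\subsection{Capacity of a Network and Examples}

For $x\in[0,1]^K$, let $\rho(x)$ be the spectral radius of the symmetric matrix
\[
A(x)=\Big(\sqrt{x_j/I_j}\;a_{jk}\sqrt{x_k/I_k}\Big)_{j,k}.
\]
Intuitively, $\ell\rho(x)$ is the reproduction number when stream $k$ is present with probability $x_k$ and its change is detected after $\ell/I_k$ periods.

\begin{definition}
The \emph{capacity} of the network at level $\ell\ge1$ is
\[
M(\ell)=\max\Big\{\sum_kx_k:\ x\in[0,\pi_\infty]^K,\ \ell\rho(x)\le1\Big\}.
\]
\end{definition}

Since $\rho$ is homogeneous of degree one, and constant vectors of order $1/\ell$ are feasible,
\begin{equation}\label{eq:M}
M(\ell)\le M(\ell')\le(\ell/\ell')M(\ell)\quad(1\le\ell'\le\ell),\qquad M(\ell)\ge cK/\ell .
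\end{equation}

\begin{example}[Well-mixed network]\label{eg:mixed}
If $a_{jk}=\beta/K$ for all $j,k$, then $\rho(x)=(\beta/K)\sum_kx_k/I_k$. The maximizer therefore gives priority to the streams with the largest $I_k$. If $I_k=I$ for all $k$, then
\[
M(\ell)=K\min\{\pi_\infty,\ I/(\beta\ell)\}.
\]
\end{example}

\begin{example}[Regular graphs]
Let $I_k=I$ and $A=\beta P$, where $\beta$ is fixed and $P$ is the transition matrix of a regular graph. If the eigenvalues of $P$ are at least $-\omega$ with $\omega\ge0$, the Rayleigh quotient at $(\sqrt{x_k})_k$ gives $\rho(x)\ge(\beta/I)(\sum_kx_k/K-\omega)$. Hence $M(\ell)\sim KI/(\beta\ell)$ when $\ell\to\infty$ and $\omega\ell\to0$. For a bipartite graph, in contrast, $M(\ell)\ge\pi_\infty K/2$ for every $\ell$.
\end{example}

\section{Proposed Sequential Decision Procedure}\label{sec:method}

The procedure is motivated by the following heuristic. A stream that must survive $n$ periods of monitoring needs a CUSUM threshold of about $\log n$, which gives a delay of $(\log n)/I_k$. If the reproduction number is below one, the number of active post-change streams decays geometrically and reaches zero after about $\log K$ periods. Monitoring can then stop. This suggests the level $\ell=\log\min\{t,\log K\}$.

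On a sparse network, monitoring can stop sooner if it is replaced by a search for chains of transmissions. A \emph{trace of size $n$} from $k$ consists of
\begin{itemize}
\item distinct streams $k=j_0,j_1,\dots,j_m$ with $0\le m\le\sqrt{2n}$ and $a_{j_{r-1}j_r}>0$ for $1\le r\le m$, and
\item positive integers $u_0,\dots,u_m$ with sum $n$.
\end{itemize}
Its \emph{score} at time $s$ is $\prod_{r=0}^m\Lambda_{j_r}(s-u_r,s)$. Scanning over paths in this way is in the spirit of \cite{maze}.

\begin{algo}[Proposed decision $\delta^*$]\label{alg}
Given a target time $t\le\infty$, put
\begin{equation}\label{eq:ell}
\ell=\log\min\{t,\ \log K,\ (\log\Delta)^2\},\qquad \eta=\ell^{-1/4},\qquad H=\lceil\ell^3e^\ell\rceil,
\end{equation}
and let $x$ attain $M(\ell)$.
\begin{enumerate}
\item \textbf{Thin.} At time $1$, form a set $\RR$ by including each $k$ independently with probability $y_k=(1-\eta)x_k/\pi_\infty$. Deactivate the streams outside $\RR$. Also deactivate each $k\in\RR$ with $\sum_{j\in\RR\setminus\{k\}}a_{jk}>\eta$.
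\item \textbf{Monitor.} At each time $s=1,\dots,H$, deactivate $k$ if $\max_{0\le r<s}\Lambda_k(r,s)\ge\ell^2s$.
\item \textbf{Trace.} If $e^\ell<(\log\Delta)^2$, make no deactivations after time $H$. Otherwise let $n_i=\lceil\ell e^\ell\rceil+i$, $t_0=H$ and $t_{i+1}=t_i+n_i$ for $i\ge0$. At time $t_{i+1}$, deactivate $k$ if some trace of size $n_i$ from $k$ through active streams has score at least $1$. Make no other deactivations after time $H$.
\end{enumerate}
\end{algo}

The procedure does not compute posterior probabilities. Finding $x$ is a deterministic problem that is solved once, in advance. It is explicit in Example~\ref{eg:mixed}, but it is not convex in general.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Optimality Results}

The first theorem limits what any decision can achieve. The second gives the performance of $\delta^*$.

\begin{thm}\label{thm:upper}
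Let $t\le\infty$ and $\ell=\log\min\{t,\log d\}$. If $\ell\ge C$, then
\[
V_t\le(1+C\ell^{-1/4})\,M(\ell).
\]
\end{thm}

\begin{thm}\label{thm:lower}
Let $t\le\infty$ and let $\ell$ be given by \eqref{eq:ell}. If $\ell\ge C$, then
\[
\EE_{\delta^*}|G_t|\ge(1-C\ell^{-1/4})\,M(\ell).
\]
\end{thm}

The constants are uniform over all networks and densities that satisfy the assumptions. Combining the theorems with \eqref{eq:M} gives the main conclusion.

\begin{corollary}\label{cor:main}
\textup{(i)} Suppose that $K\to\infty$ and $d\ge K^{\epsilon}$ for a fixed $\epsilon>0$. For any $t=t_K\to\infty$, including $t=\infty$,
\[
V_t=(1+o(1))\,M\big(\log\min\{t,\log K\}\big).
\]
The decision $\delta^*$ with target time $\infty$ is asymptotically uniformly optimal over $\log K\le t\le\infty$.

\textup{(ii)} Suppose that $d\to\infty$ and $\Delta\le d^{O(1)}$, with $K$ arbitrarily large. Then $V_t=(1+o(1))M(\log t)$ if $t\to\infty$ and $t\le\log d$. Moreover,
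\[
\big(\tfrac12-o(1)\big)M(\log\log d)\le V_\infty\le(1+o(1))M(\log\log d).
\]
\end{corollary}

In Example~\ref{eg:mixed} with identical streams and fixed $\beta>0$, part (i) gives
\[
V_\infty\sim\frac{KI}{\beta\log\log K}.
\]
No procedure saves a fixed fraction of the streams, however weak the propagation and however rare the spontaneous changes. Part (ii) shows that on a sparse network the level is set by the degree, and not by the number of streams.

\subsection{Implications for Compound Risk Control}

Theorem~\ref{thm:upper} applies under any risk constraint. The next result gives a constraint under which the bound is still attained.

\begin{prop}\label{prop:lfnr}
Fix $\alpha>1-\pi_\infty$. In the setting of Corollary~\ref{cor:main}\textup{(i)},
\[
\sup_{\delta\in\mathcal D_\alpha^{\rm LFNR}}\EE_\delta|G_t|=(1+o(1))V_t .
\]
\end{prop}

LFDR control behaves differently. As post-change streams become rare, it demands more evidence for each deactivation. The delay then grows until the change can no longer be eliminated.

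\begin{thm}\label{thm:lfdr}
Let $a_{jk}=\beta/K$, where $0<\beta\le\kappa$ may depend on $K$. Let all streams have the same densities $p$ and $q$, with Kullback--Leibler number $I$. For every fixed $\alpha\in[0,1)$, as $K\to\infty$,
\[
\sup_{\delta\in\mathcal D_\alpha^{\rm LFDR}}\EE_\delta|G_\infty|\le(2+o(1))\frac{KI}{\beta\log K}.
\]
In particular, the left-hand side is $o(V_\infty)$ whenever $\beta\log K\to\infty$.
\end{thm}

For independent streams, \cite{lcl} shows that LFDR control implies asymptotic control of the aggregated FDR of \cite{czp}, under convergence conditions. With propagation, the costs of the two requirements can be as far apart as possible.

\begin{corollary}\label{cor:fdr}
In the setting of Theorem~\ref{thm:lfdr}, suppose that $\beta\log K\to\infty$ and $\beta\log\log K\to0$. Then $\delta^*$ with target time $\infty$ has $\EE|G_\infty|=(\pi_\infty-o(1))K$, and the expected proportion of false detections among all its deactivations tends to $0$. Every decision in $\mathcal D^{\rm LFDR}_\alpha$ has $\EE|G_\infty|=o(K)$.
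\end{corollary}

\section{Conclusions}\label{sec:conc}

When changes propagate, parallel change detection becomes a partially observed control problem with $K$ interacting hidden states. We have shown that, on networks with polynomially small weights, its value is given to first order by a static spectral problem. Each stream enters that problem only through its Kullback--Leibler number. We have also shown that controlling false discoveries in every period can prevent containment.

Several questions remain. First, Corollary~\ref{cor:main}(ii) leaves a factor of two on sparse networks. Second, Theorem~\ref{thm:lfdr} is proved for the well-mixed network, and we do not claim that its constant is sharp. Third, the relative errors decay only as a power of $\ell$, so numerical predictions at practical sizes would require higher-order terms. Finally, it would be useful to treat directed or unknown networks, and outbreaks that start from a single stream at an unknown time.

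\appendix
\section*{Appendix}

Notation introduced within an appendix is local to it. In Appendices~\ref{app:upper} and \ref{app:lower}, $\ell$ is assumed to exceed a sufficiently large constant.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Proof sketch and notation}

We charge each stream a price for every period in which it is active after its change, as in a Lagrangian relaxation \cite{whittle}. For deterministic pressures, Lemmas~\ref{lem:cond} and \ref{lem:single} bound the value of one stream. Lemma~\ref{lem:price} chooses prices for which the total is at most the capacity. It uses geometric means in the manner of \cite{kingman}. Lemma~\ref{lem:product} shows that coordination between independent streams does not help.

The actual pressures are random and depend on the decisions. We approximate them from a small random subsample of $B_t$, and show that fixing the subsample in advance costs little relative entropy. This is related to the low-complexity arguments for static mean-field models in \cite{cd,bm}.

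Let $T=\lfloor\min\{t,c_1\log d\}\rfloor$, where $c_1\in(0,1]$ is chosen at the end. We have $V_t\le V_T$, and $\log T$ differs from the level in the theorem by a bounded amount. By \eqref{eq:M}, it suffices to prove
\[
V_T\le(1+C\eta)M(\ell),\qquad\text{where now }\ell=\log T,\quad\eta=\ell^{-1/4}.
\]
The constants $C$ below do not depend on $c_1$. Put
\[
D_j=\Big\lfloor\frac{(1-2\eta)\ell}{I_j}\Big\rfloor,\qquad D=\lceil\kappa\ell\rceil,\qquad \TT=\{D+1,\dots,T\},\qquad \varphi_s=\frac{\lambda_0\kappa^{-s-D}}{D\ell^2}.
\]
Then $D_j\le D$, $n:=|\TT|\ge T/2$, and $e^{-C(s+\ell)}\le\varphi_s\le1$.

From now on $t$ is a running index. For nonnegative $z_t$, write $\GM(z_t)=(\prod_{t\in\TT}z_t)^{1/n}$. The geometric mean is multiplicative and superadditive, and it is at most the arithmetic mean.

\subsection{Bounds for a single stream}

Fix a stream $j$, and write $\Lambda$ for $\Lambda_j$. Let $\PP_\infty$ be the law under which its observations are i.i.d.\ with density $p_j$. The first lemma says that conditioning on a moderately likely event cannot suppress the likelihood ratios of many short windows.

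\begin{lemma}\label{lem:cond}
Let $E$ be an event with $\PP_\infty(E)\ge\ell^{-2}$. Then, for $0\le s<t\le T$,
\begin{equation}\label{eq:crude}
\EE_\infty(\Lambda(s,t)\mid E)\ge\ell^{-2}\kappa^{-(t-s)} .
\end{equation}
Moreover, $m_{t,u}=\min\{1,\EE_\infty(\Lambda(t-u,t)\mid E)\}$ satisfies $\GM(m_{t,u})\ge1-C\eta$ for each $1\le u\le D_j$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\EE_\infty(\Lambda\mid E)\ge1/\EE_\infty(\Lambda^{-1}\mid E)\ge\PP_\infty(E)/\EE_\infty\Lambda^{-1}$. Together with Assumption~\ref{a:dens}, this proves \eqref{eq:crude}.

Fix $u\le D_j$ and let $Z_t=\min\{\Lambda(t-u,t),T^{1-\eta}\}$. Under i.i.d.\ sampling from $q_j$, the variable $\log\Lambda(0,u)$ has mean at most $(1-2\eta)\ell$ and variance at most $C\ell$. By a change of measure and Chebyshev's inequality,
\[
\EE_\infty Z_t\ge\PP_{q_j}\{\log\Lambda(0,u)\le(1-\eta)\ell\}\ge1-\frac{C}{\eta^2\ell}\ge1-C\eta .
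\]
Also $\EE_\infty Z_t^2\le T^{1-\eta}$. The variables $Z_t$ with $t$ in one residue class modulo $u$ are independent. Applying Bessel's inequality to $\ind_E$ within each class gives
\[
\sum_{t\in\TT}\{\EE_\infty(Z_t\mid E)-\EE_\infty Z_t\}^2\le\frac{uT^{1-\eta}}{\PP_\infty(E)}\le C\ell^3T^{1-\eta}.
\]
Hence $m_{t,u}\ge1-C\eta$ for all but $C\ell^4T^{1-\eta}$ values of $t$. For the remaining values, $-\log m_{t,u}\le C\ell$ by \eqref{eq:crude}. Therefore
\[
-\log\GM(m_{t,u})\le C\eta+C\ell^5e^{-\ell^{3/4}}\le C\eta .\qedhere
\]
\end{proof}

Let $f=(f_1,\dots,f_T)$ be a deterministic nonnegative sequence, with $f_s=0$ for other $s$. We say that the stream \emph{has pressure $f$} if
\[
\PP(\tau=s\mid\tau\ge s)=1-e^{-\lambda_s-f_s}
\]
and, given $\tau$, its observations are independent with density $p_j$ up to time $\tau$ and $q_j$ afterwards. For nonnegative prices $\chi=(\chi_t)_{t\in\TT}$, define
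\begin{equation}\label{eq:xi}
\xi(\tau,N)=\ind\{\tau>T,N>T\}-\sum_{t\in\TT}\chi_t\ind\{\tau<t<N\},\qquad
\nu_j(f,\chi)=\sup_N\EE\,\xi(\tau,N).
\end{equation}
The supremum is over stopping times of the stream's own observations, with values in $\{1,\dots,T+1\}$.

\begin{lemma}\label{lem:single}
With $g_s=f_s+\varphi_s$,
\[
\nu_j(f,\chi)\le\pi_\infty\Big\{1-(1-C\eta)\,n\GM(\chi_t)\sum_{u=1}^{D_j}\GM(g_{t-u})\Big\}_++\ell^{-2}.
\]
\end{lemma}

\begin{proof}
Fix $N$ and let $E=\{N>T\}$. The first term of $\xi$ has mean $F=\PP(\tau>T)\PP_\infty(E)$. We may therefore assume that $\PP_\infty(E)\ge\ell^{-2}$.

For $s<t\le T$, we have $\PP(\tau=s)=(e^{\lambda_s+f_s}-1)\PP(\tau>s)\ge(\lambda_s+f_s)\PP(\tau>T)$. Since $E\subset\{N>t\}$,
\[
\PP(\tau=s,N>t)=\PP(\tau=s)\,\EE_\infty[\Lambda(s,t)\ind\{N>t\}]\ge F(\lambda_s+f_s)\,\EE_\infty(\Lambda(s,t)\mid E).
\]
For $t\in\TT$, sum this over $s=0$ and $s=t-1,\dots,t-D_j$, which are distinct. By \eqref{eq:crude},
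\[
\PP(\tau<t<N)\ge F\Big\{\lambda_0\ell^{-2}\kappa^{-t}+\sum_{u=1}^{D_j}f_{t-u}m_{t,u}\Big\}\ge F\sum_{u=1}^{D_j}g_{t-u}m_{t,u}.
\]
The second step uses $\sum_{u=1}^{D}\varphi_{t-u}\le\lambda_0\ell^{-2}\kappa^{-t}$ and $m_{t,u}\le1$.

For each $u$, the inequality of arithmetic and geometric means and Lemma~\ref{lem:cond} give
\[
\sum_{t\in\TT}\chi_tg_{t-u}m_{t,u}\ge(1-C\eta)\,n\GM(\chi_t)\GM(g_{t-u}).
\]
The claim follows because $F\le\bar\pi_{T+1}\le\pi_\infty+\ell^{-2}$.
\end{proof}

\subsection{Choice of prices}

\begin{lemma}\label{lem:price}
Let $f_{k,t}\in[0,\kappa+1]$ for $k\in\langle K\rangle$ and $1\le t\le T$, and put $g_{k,t}=f_{k,t}+\varphi_t$. There is $w\in[0,1]^K$ such that the prices
\[
\chi_{j,t}=\frac1n\sum_k\frac{a_{jk}w_k}{g_{k,t}}
\]
satisfy $\sum_kw_k+\sum_j\nu_j(f_j,\chi_j)\le(1+C\eta)M(\ell)$.
\end{lemma}

\begin{proof}
Let $v_k=\GM(g_{k,t})>0$. Superadditivity gives $n\GM(\chi_{j,t})\ge\sum_ka_{jk}w_k/v_k$. For $1\le u\le D$,
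\[
\frac{\GM(g_{j,t-u})}{v_j}=\bigg(\frac{\prod_{s=D-u+1}^{D}g_{j,s}}{\prod_{s=T-u+1}^{T}g_{j,s}}\bigg)^{1/n}\ge\Big(\frac{\varphi_D}{\kappa+2}\Big)^{D/n}\ge e^{-C\ell^2/T}\ge1-\eta .
\]
By Lemma~\ref{lem:single}, there is a level $\ell'=(1-C\eta)\ell$ such that, for every $w$,
\[
\nu_j(f_j,\chi_j)\le\pi_\infty\Big\{1-\frac{\ell'v_j}{I_j}\sum_k\frac{a_{jk}w_k}{v_k}\Big\}_++\ell^{-2}.
\]
Write $\pi_\infty z_+=\max_{0\le x\le\pi_\infty}xz$, and put $r_k(x)=(\ell'/v_k)\sum_ja_{jk}x_jv_j/I_j$. Summing over $j$ gives
\[
\sum_kw_k+\sum_j\nu_j(f_j,\chi_j)\le\max_{x\in[0,\pi_\infty]^K}\sum_k\big\{x_k+w_k(1-r_k(x))\big\}+K\ell^{-2}.
\]
The sum on the right is affine in each of $x$ and $w$. By the minimax theorem, there is $w\in[0,1]^K$ for which its maximum equals
\begin{equation}\label{eq:dual}
\max_{x\in[0,\pi_\infty]^K}\sum_k\big\{x_k-(r_k(x)-1)_+\big\}.
\end{equation}

Given $x$, set $x_k'=x_k/\max\{1,r_k(x)\}$ and $z_k=x_kv_k/I_k$. Then $x_k'\ge x_k-(r_k(x)-1)_+$, and
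\[
\frac{\ell'x_k'}{I_k}\sum_ja_{kj}z_j=\frac{x_k'r_k(x)v_k}{I_k}\le z_k .
\]
The vectors $x'$ and $z$ have the same support. On that support, the nonnegative matrix $(\ell'x_k'a_{kj}/I_k)_{k,j}$ maps the positive vector $z$ to a vector at most $z$, so its spectral radius is at most one. It is similar to the restriction of $\ell'A(x')$, and hence $\ell'\rho(x')\le1$.

Thus \eqref{eq:dual} is at most $M(\ell')$. By \eqref{eq:M}, $M(\ell')+K\ell^{-2}\le(1+C\eta)M(\ell)$.
\end{proof}

\subsection{Decisions for independent streams}

\begin{lemma}\label{lem:product}
Suppose that the streams are independent, with deterministic pressures. Let $\psi_1,\dots,\psi_K$ be bounded positive functions. For every sequential decision, with $N_j'=N_j\wedge(T+1)$,
\[
\EE\prod_j\psi_j(\tau_j,N_j')\le\prod_j\sup_N\EE\,\psi_j(\tau_j,N),
\]
where the $j$th supremum is over the stopping times of stream $j$ allowed in \eqref{eq:xi}.
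\end{lemma}

\begin{proof}
Condition on the random seed. For $1\le s\le T+1$, let $Z_{j,s}=\EE(\psi_j(\tau_j,s)\mid X_{j,1},\dots,X_{j,s})$, and let $Z^*_{j,s}$ be its Snell envelope in the filtration of stream $j$. Then $Z_j^*$ is a positive supermartingale that dominates $Z_j$, and $\EE Z^*_{j,1}$ equals the $j$th supremum.

The event $\{N_j'=s_j\text{ for all }j\}$ depends only on the observations $X_{j,s}$ with $s\le s_j$. By independence, the left-hand side therefore equals $\EE\prod_jZ_{j,N_j'}$.

Given all observations up to time $s$, the observations at time $s+1$ are independent across streams, and each has its single-stream conditional law. The set $\{j:N_j'>s\}$ is known at time $s$. Hence $\prod_jZ^*_{j,s\wedge N_j'}$ is a supermartingale, and
\[
\EE\prod_jZ_{j,N_j'}\le\EE\prod_jZ^*_{j,N_j'}\le\prod_j\EE Z^*_{j,1}.\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

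Fix $\delta\in\mathcal D$ and put $\epsilon=d^{-1/3}$. Between steps 2 and 3 of each period $t\le T$, draw a set $Y_t$ that contains each member of $B_t$ independently with probability $\epsilon$. The decision maker does not see it. Define
\[
\hat h_{k,t}=\min\Big\{\kappa,\ \epsilon^{-1}\sum_{j\in Y_t}a_{jk}\Big\},\qquad f_{k,t}=\hat h_{k,t}+\epsilon .
\]
Let $\PP$ be the law of the enlarged process through period $T$. Since $h_{k,t}\le\kappa$,
\begin{equation}\label{eq:sketch}
\EE_\PP(\hat h_{k,t}-h_{k,t})^2\le\epsilon^{-1}\sum_ja_{jk}^2\le\frac{\kappa}{\epsilon d}=\kappa\epsilon^2 .
\end{equation}

\emph{Step 1: a reference law.} Define $\QQ$ by using the same decision $\delta$ with two changes. The set $Y_t$ contains each member of $\langle K\rangle$ independently with probability $\epsilon$, regardless of the past. In step 3 of each period, $f_{k,t}$ replaces $h_{k,t}$. Under $\QQ$, the sequence $Y=(Y_1,\dots,Y_T)$ can be drawn in advance. Given $Y$, the streams are independent with deterministic pressures $f_k$.

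We bound $\KL(\PP\|\QQ)$ by the chain rule. Observations and decisions contribute nothing. Drawing $Y_t$ contributes at most $-K\log(1-\epsilon)\le2K\epsilon$. A Bernoulli variable with mean $1-e^{-\mu}$ is a function of a Poisson variable with mean $\mu$, and
\[
\KL\big(\mathrm{Poi}(\mu)\,\|\,\mathrm{Poi}(\mu')\big)\le(\mu-\mu')^2/\mu' .
\]
So the change indicator of stream $k$ at time $t$ contributes at most $\EE_\PP(h_{k,t}-f_{k,t})^2/\epsilon$, which is at most $C\epsilon$ by \eqref{eq:sketch}. In total,
\begin{equation}\label{eq:KL}
\KL(\PP\|\QQ)\le CKT\epsilon .
\end{equation}

\emph{Step 2: decomposition.} For each of the finitely many values of $Y$, take $w$, $g$ and $\chi$ from Lemma~\ref{lem:price}. Let $\xi_j=\xi(\tau_j,N_j)$ with prices $\chi_j$, and let $\nu_j=\nu_j(f_j,\chi_j)$. Since $j\in B_t$ if and only if $\tau_j<t<N_j$, definition \eqref{eq:pressure} gives the identity
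\[
|G_T|=\sum_j\xi_j+\frac1n\sum_{t\in\TT}\sum_kw_k\frac{h_{k,t}}{g_{k,t}} .
\]
Now use $h_{k,t}\le g_{k,t}+|h_{k,t}-\hat h_{k,t}|$ and $g_{k,t}\ge\varphi_T$. By Lemma~\ref{lem:price} and \eqref{eq:sketch},
\begin{equation}\label{eq:decomp}
\EE_\PP|G_T|\le(1+C\eta)M(\ell)+\EE_\PP\sum_j(\xi_j-\nu_j)+CK\epsilon/\varphi_T .
\end{equation}

\emph{Step 3: change of measure.} Each $\xi_j$ lies in an interval of length $J=1+\kappa/\varphi_T\le e^{CT}$. Apply Lemma~\ref{lem:product} under $\QQ(\cdot\mid Y)$ with $\psi_j=e^{\theta(\xi_j-\nu_j)}$, and then apply Hoeffding's lemma to each factor. For $\theta>0$, this gives
\[
\EE_\QQ\exp\Big\{\theta\sum_j(\xi_j-\nu_j)\Big\}\le\exp(K\theta^2J^2/8).
\]
For bounded $W$, we have $\EE_\PP W\le\KL(\PP\|\QQ)+\log\EE_\QQ e^W$. Taking $\theta=\sqrt\epsilon$ and using \eqref{eq:KL},
\[
\EE_\PP\sum_j(\xi_j-\nu_j)\le CK(T+J^2)\sqrt\epsilon .
\]
The last two terms of \eqref{eq:decomp} thus sum to at most $Ke^{CT}d^{-1/6}\le K\exp\{CT-T/(6c_1)\}$. Choose $c_1$ so small that this is at most $Ke^{-T}$. By \eqref{eq:M}, $Ke^{-T}\le\eta M(\ell)$, which completes the proof. \qed

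\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $M=M(\ell)$. We construct the model from the following variables, which are independent of each other and of $\RR$:
\[
\sigma_k\sim\pi,\qquad X^0_{k,s}\sim p_k,\qquad X^1_{k,s}\sim q_k,\qquad \zeta_{j,k,s}\sim\mathrm{Bernoulli}(1-e^{-a_{jk}}).
\]
Let $\tau_k$ be the smaller of $\sigma_k$ and the first $s$ such that $\zeta_{j,k,s}=1$ for some $j\in B_s$. If $\tau_k<\sigma_k$, call one such $j$ the \emph{parent} of $k$. A parent has a strictly smaller change point. Let $X_{k,s}$ equal $X^0_{k,s}$ for $s\le\tau_k$ and $X^1_{k,s}$ otherwise. Likelihood ratios computed from $X^0$ and $X^1$ are written $\Lambda^0$ and $\Lambda^1$.

\subsection{Delay bounds}

Let $\gamma=\ell^{-2}$, $b_s=\log(\ell^2s)$, and $\Psi_j(u,b)=\PP\{\Lambda_j^1(0,u)<e^b\}$. For $s<s'$, put
\[
\Gamma_j(s,s')=e^{\gamma(s'-s)}\Psi_j(s'-s,b_{s'}).
\]

\begin{lemma}\label{lem:delay}
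For all $j$, all $0\le b\le2\ell$ and all $0\le s<H$,
\begin{align}
\sum_{u\ge1}e^{\gamma u}\Psi_j(u,b)&\le b/I_j+C\sqrt\ell,\label{eq:d0}\\
\sum_{s'=s+1}^H\bar\pi_{s'}\Gamma_j(s,s')&\le(1+C\eta^2)\,\pi_\infty\ell/I_j,\label{eq:d1}\\
\sum_{0\le r<r'\le H}\pi_re^{\gamma r}\Gamma_j(r,r')&\le C\eta^2\,\pi_\infty\ell/I_j .\label{eq:d2}
\end{align}
\end{lemma}

\begin{proof}
Let $\theta=\ell^{-1/2}$ and $L=\Lambda_j^1(0,1)$. Since $\EE e^{|\log L|}\le\kappa+1$, a Taylor expansion gives $\EE L^{-\theta}\le e^{-\theta I'}$ with $I'=I_j-C\theta$. With $u_0=b/I'$, Markov's inequality yields
\[
\Psi_j(u,b)\le\min\{1,e^{-\theta I'(u-u_0)}\}.
\]
The sum in \eqref{eq:d0} is thus at most $e^{\gamma u_0}\{u_0+1+(\theta I'-\gamma)^{-1}\}\le b/I_j+C\sqrt\ell$.

For \eqref{eq:d1}, split the sum at $s'=\ell^2$. If $s'\le\ell^2$, then $b_{s'}\le4\log\ell$. If $\ell^2<s'\le H$, then $b_{s'}\le\ell+6\log\ell$ and $\bar\pi_{s'}\le\pi_\infty+1/\ell$. Apply \eqref{eq:d0} to each part, and note that $\sqrt\ell=\eta^2\ell$.

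For \eqref{eq:d2}, Assumption~\ref{a:dens} gives $\EE L^{-1/2}\le e^{-1/\kappa}$. Hence
\[
\Psi_j(u,b_{r+u})\le\min\{1,\ \ell\sqrt{r+u}\,e^{-u/\kappa}\}\le\sqrt\ell\,(r+u)^{1/4}e^{-u/(2\kappa)} .
\]
By Assumption~\ref{a:prior}, the double sum is at most $C\sqrt\ell$.
\end{proof}

\subsection{The monitoring period}

We count transmission paths, a standard approach to spectral bounds for epidemics \cite{dgm}. A \emph{chain} of length $m\ge0$ consists of distinct streams $k_0,\dots,k_m$ and times $0\le s_0<\dots<s_m\le H$. It is \emph{open} if all its streams are in $\RR$, $\sigma_{k_0}=s_0$, and for $1\le i\le m$,
\[
\sigma_{k_i}\ge s_i,\qquad\zeta_{k_{i-1},k_i,s_i}=1,\qquad\Lambda^1_{k_{i-1}}(s_{i-1},s_i)<\ell^2s_i .
\]
By following parents, every $k\in\RR$ with $\tau_k\le H$ is the last stream of an open chain with $s_m=\tau_k$. By independence, a chain is open with probability at most
\[
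\omega=\pi_{s_0}y_{k_0}\prod_{i=1}^my_{k_i}\bar\pi_{s_i}a_{k_{i-1}k_i}\Psi_{k_{i-1}}(s_i-s_{i-1},b_{s_i}).
\]

Let $\Omega_m$ be the sum of $e^{\gamma s_m}\omega$ over all chains of length $m$. Then $\Omega_0\le CM$. For $m\ge1$, sum over $s_m,\dots,s_2$ using \eqref{eq:d1}, and then over $s_1$ and $s_0$ using \eqref{eq:d2}. Since $(1-\eta)(1+C\eta^2)\le1-\eta/2$,
\[
\Omega_m\le C\eta^2(1-\eta/2)^m\,\ell^m\sum_{k_0,\dots,k_m}x_{k_0}\prod_{i=1}^m\frac{a_{k_{i-1}k_i}x_{k_i}}{I_{k_{i-1}}} .
\]
Extended to all sequences of streams, the last sum is $z^\top A(x)^mz'$, where $z_k=\sqrt{x_k/I_k}$ and $z_k'=\sqrt{x_kI_k}$. As $A(x)$ is symmetric, this is at most $C\rho(x)^mM$. Using $\ell\rho(x)\le1$, we obtain
\begin{equation}\label{eq:chains}
\sum_{m\ge1}\Omega_m\le C\eta M .
\end{equation}

The expected number of $k\in\RR$ with $\sigma_k=\infty$ is $(1-\eta)M$. Such a stream belongs to $G_H$ unless one of three events occurs.
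\begin{itemize}
\item Its total weight to $\RR\setminus\{k\}$ exceeds $\eta$. The expected number of such streams in $\RR$ is at most $y^\top Ay/\eta\le C\rho(x)M/\eta\le C\eta M$.
\item We have $\max_{r<s}\Lambda_k^0(r,s)\ge\ell^2s$ for some $s\le H$. For fixed $s$, these ratios form a mean-one martingale as $r$ decreases. By Ville's inequality, the event has probability at most $\sum_{s\le H}(\ell^2s)^{-1}\le2/\ell$. It is independent of $\RR$.
\item It is the last stream of an open chain of positive length. By \eqref{eq:chains}, the expected number of such streams is at most $C\eta M$.
\end{itemize}
It follows that
\begin{equation}\label{eq:GH}
\EE|G_H|\ge(1-C\eta)M .
\end{equation}

A member of $B_H$ is the last stream of an open chain with $s_m<H$ and $\Lambda^1_{k_m}(s_m,H)<\ell^2H$. The last condition is independent of the chain being open. By \eqref{eq:d0}, it has probability at most $C\ell e^{-\gamma(H-s_m)}$. Therefore
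\begin{equation}\label{eq:BH}
\EE|B_H|\le C\ell e^{-\gamma H}\sum_{m\ge0}\Omega_m\le C\ell K\exp(-\ell e^\ell).
\end{equation}

\subsection{Completion of the proof}

If $e^\ell=t$, then $t\le H$, and \eqref{eq:GH} proves the theorem. In the other cases it suffices to show that $\EE|G_H\setminus G_\infty|\le\eta M$.

\emph{Case 1: $e^\ell=\log K<(\log\Delta)^2$.} No deactivation occurs after time $H$. If $B_H$ is empty and no $\sigma_k$ lies in $[H,\infty)$, then $G_\infty=G_H$. By \eqref{eq:BH} and Assumption~\ref{a:prior}, this fails with probability at most $C\ell K^{1-\ell}+\kappa Ke^{-H/\kappa}\le1/K$. So $\EE|G_H\setminus G_\infty|\le1\le\eta M$.

\emph{Case 2: $e^\ell=(\log\Delta)^2$.} Fix $i\ge0$, and write $n=n_i$, $t'=t_{i+1}$ and $S=S_{t_i+1}$. The active set equals $S$ until the decision at time $t'$. We have $t_i\ge n$ and $\log\Delta\le\sqrt{n/\ell}$. Below, $o(n)/n\to0$ as $\ell\to\infty$, uniformly in $i$.

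In the full network, at most $(\Delta n)^{\sqrt{2n}+1}=e^{o(n)}$ traces of size $n$ start from any stream. Each uses $n$ distinct observations. By Markov's inequality with exponents $\pm1/2$, each of the following events has probability at most $e^{-n/\kappa}$: its score computed from $X^0$ is at least $1$; its score computed from $X^1$ is below $1$. Call $k$ \emph{exceptional} if either event occurs for some trace from $k$. The expected number of exceptional streams is at most $Ke^{-n/\kappa+o(n)}$.

Let $Z=\{k\in S:\tau_k<t'\}$. From $k\in Z$, follow parents until reaching either a member of $B_{t_i}$ or a stream that changed spontaneously in $[t_i,t')$. All streams visited are in $S$. Split $Z$ into $Z_1$ and $Z_2$ according to these two outcomes. By the thinning step, an active stream transmits to at most $\eta$ active streams per period in conditional expectation. Thus
\begin{equation}\label{eq:Z}
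\EE|Z_1|\le(1+\eta)^n\EE|B_{t_i}|,\qquad\EE|Z_2|\le(1+\eta)^n\kappa Ke^{-t_i/\kappa}\le Ke^{-n/\kappa+o(n)} .
\end{equation}

Let $k\in Z_1$ have successive ancestors $k=j_0,j_1,\dots$. Their ages $t'-\tau_{j_r}$ are strictly increasing positive integers, and the last one exceeds $n$. Let $m$ be the first index at which the ages sum to at least $n$. Then $m(m+1)/2<n$. Let $u_r$ be the age of $j_r$ for $r<m$, and choose $u_m$ so that the total is $n$. This is a trace through active streams that uses only post-change observations. So $k$ is deactivated at time $t'$ unless it is exceptional.

Consequently, every member of $B_{t'}$ is exceptional or lies in $Z_2$. Using \eqref{eq:BH} for $i=0$, we conclude that
\[
\EE|B_{t_i}|\le Ke^{-n_i/(2\kappa)}\qquad\text{for all }i\ge0 .
\]

A stream deactivated at time $t'$ is either exceptional or within distance $\sqrt{2n}$ of $Z$. A ball of this radius contains $e^{o(n)}$ streams. By \eqref{eq:Z}, the expected number of streams that lie in $Z$ or are deactivated at time $t'$ is at most $Ke^{-n/(3\kappa)}$. Every member of $G_H\setminus G_\infty$ is counted in this way for some $i$. Hence, by \eqref{eq:M},
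\[
\EE|G_H\setminus G_\infty|\le K\sum_{i\ge0}e^{-n_i/(3\kappa)}\le\eta M .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lfdr}}\label{app:lfdr}

Fix $\epsilon\in(0,1/20)$. In this appendix, constants may also depend on $\epsilon$ and $\alpha$, and $K$ is large. Put
\[
D=\Big\lfloor\frac{(1/2-3\epsilon)\log K}{I}\Big\rfloor,\qquad g=\frac{K}{(1-5\epsilon)\beta D}\ge\frac{cK}{\log K}.
\]
We show that $\PP(|G_K|\ge g)\le1/K$ for every $\delta\in\mathcal D^{\rm LFDR}_\alpha$. Then $\EE|G_\infty|\le g+1$, and the theorem follows by letting $\epsilon\to0$.

For $s\ge0$, define
\[
U_s=\{k\in S_{s+1}:\tau_k\ge s\},\qquad J_s=\{k\in U_s:\tau_k=s\},\qquad b_s=|B_s|,
\]
\[
\theta_s=1-e^{-\lambda_s-\beta b_s/K},\qquad\mu_s=\theta_s|U_s|,\qquad z_{s+1}=b_s+|J_s| .
\]
Thus $z_t$ counts the post-change streams in $S_t$ before the decision at time $t$, and $b_t\le\min\{z_t,z_{t+1}\}$. Let $\mathcal H_s$ be the full history, including hidden states, just before the changes at time $s$ are drawn.

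\begin{lemma}\label{lem:facts}
With probability at least $1-1/K$, the following hold for all $s\ge0$ and $1\le u\le D$ with $s+u\le K$.
\begin{enumerate}
\item[(a)] $\big||J_s|-\mu_s\big|\le\epsilon\mu_s+K^{1/3}$.
\item[(b)] $|S_{s+1}\setminus S_{s+2}|\le(z_{s+1}+K^{1/2+\epsilon})/(1-\alpha)$.
\item[(c)] If $\mu_s\ge K^{2/5}$ and $|U_s\cap S_{s+2}|\ge g$, then $|J_s\cap S_{s+2}|\ge\mu_s/(\log K)^4$.
\item[(d)] If $\mu_s\ge K^{2/5}$, $|U_s|\ge g$ and $z_{s+1},\dots,z_{s+u}\le K^{1/2+\epsilon}$, then $|J_s\cap S_{s+u+1}|\ge(1-4\epsilon)\mu_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an event \emph{negligible} if its probability is at most $\exp(-K^c)$. It suffices to show that each failure is negligible for fixed $s$ and $u$.

(a) Given $\mathcal H_s$, the variable $|J_s|$ is binomial with mean $\mu_s$. Apply Bernstein's inequality.

(b) Put $t=s+1$. Let $p^*$ and $q^*$ be the probabilities of the set $\{q>p\}$ under $p$ and $q$. Assumption~\ref{a:dens} gives $q^*-p^*\ge c$. Define
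\[
\hat z_t=\sum_{k\in S_t}\frac{\ind\{q(X_{k,t})>p(X_{k,t})\}-p^*}{q^*-p^*}.
\]
Given $S_t$ and the hidden states, this is a sum of bounded independent variables with total mean $z_t$. By Hoeffding's inequality, $E=\{|\hat z_t-z_t|>K^{1/2+\epsilon}/3\}$ is negligible. By Markov's inequality, so is $\{\PP(E\mid\fil_t)>1/K\}$. Since $\hat z_t$ is $\fil_t$-measurable, outside these two events
\[
\EE(z_t\mid\fil_t)\le z_t+K^{1/2+\epsilon}.
\]
Finally, $\mathrm{LFDR}_t\le\alpha$ implies $(1-\alpha)|S_t\setminus S_{t+1}|\le\EE(z_t\mid\fil_t)$.

(c) Write $L_k=\Lambda_k(s,s+1)$. Given $\mathcal H_s$ and the observations at time $s+1$, the set $S_{s+2}$ is fixed. The events $\{k\in J_s\}$, $k\in U_s$, are then independent, with probabilities
\[
\frac{\theta_sL_k}{\theta_sL_k+1-\theta_s}\ge\theta_s\min\{L_k,1\}.
\]
Under both $p$ and $q$, the event $L_k<(\log K)^{-2}$ has probability at most $\kappa(\log K)^{-2}$. Outside a negligible event, it therefore holds for at most $g/2$ streams. Under the hypotheses of (c), the conditional mean of $|J_s\cap S_{s+2}|$ is then at least $\theta_sg/\{2(\log K)^2\}\ge c\mu_s/(\log K)^3$. A Chernoff bound proves (c).

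(d) Condition on $\mathcal H_s$, with $\mu_s\ge K^{2/5}$ and $|U_s|\ge g$. By Kolmogorov's inequality and the choice of $D$, each member of $J_s$ independently satisfies
\[
\max_{1\le v\le D}\Lambda_k(s,s+v)>K^{1/2-2\epsilon}
\]
with probability $o(1)$. Here we include values that are generated but not observed. Outside a negligible event, at most $\epsilon\mu_s$ members do so.

Every other member of $J_s$ that is deactivated by time $s+u$ lies in
\[
W=\{k\in U_s:\ N_k\le s+u,\ \Lambda_k(s,N_k)\le K^{1/2-2\epsilon}\}.
\]
Under (b) and the hypotheses of (d),
\begin{equation}\label{eq:W}
|W|\le CDK^{1/2+\epsilon}\qquad\text{and}\qquad b_s,\dots,b_{s+u-1}\le K^{1/2+\epsilon}.
\end{equation}
We claim that the event on which \eqref{eq:W} holds and $|W\cap J_s|>\epsilon\mu_s$ is negligible.

Fix values of $b_{s+1},\dots,b_{s+u-1}$ that satisfy \eqref{eq:W}. There are at most $K^D$ choices. Let $\QQ$ be the law under which the pressures are computed from these values, regardless of the actual counts. On the event that the counts take these values, $\PP$ and $\QQ$ agree up to the decision at time $s+u$.

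Under $\QQ$ the streams are independent. Given the observed data up to time $s+u$, the set $W$ is fixed and the events $\{k\in J_s\}$ are independent. For $k\in W$, Bayes' formula bounds their probabilities by
\[
\frac{\theta_s\Lambda_k(s,N_k)}{\pi_\infty\exp(-\kappa DK^{-1/2+\epsilon})}\le C\theta_sK^{1/2-2\epsilon}.
\]
If $|W|$ satisfies \eqref{eq:W}, these probabilities sum to at most $C\theta_sDK^{1-\epsilon}=o(\mu_s)$. A Chernoff bound and a union bound over the fixed values show that the event in the claim has probability at most $K^D\exp(-cK^{2/5})$. It is therefore negligible.

Thus at most $2\epsilon\mu_s$ members of $J_s$ are deactivated by time $s+u$. Part (a) gives $|J_s|\ge(1-2\epsilon)\mu_s$, and (d) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lfdr}]
Suppose that (a)--(d) hold and that $|G_K|\ge g$. We derive a contradiction. Note that $|U_s|\ge|U_s\cap S_{s+2}|\ge g$ for all $s<K$. For such $s$,
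\begin{equation}\label{eq:star}
z_{s+1}\ge K^{1/2}\quad\Longrightarrow\quad\mu_s\ge cz_{s+1}/\log K .
\end{equation}
Indeed, either $|J_s|\ge z_{s+1}/2$ and (a) applies, or $b_s\ge z_{s+1}/2$ and $\mu_s\ge g(1-e^{-\beta b_s/K})\ge cb_s/D$.

We claim that $z_t\ge K^{1/2}$ for all $1\le t\le K$. By (a), $z_1\ge\pi_0K/2$. If the claim fails, let $t$ be the first time with $z_t<K^{1/2}$, and let $r$ be the last time before $t$ with $z_r>K^{1/2+\epsilon}$. By \eqref{eq:star} and (c),
\[
b_r\ge|J_{r-1}\cap S_{r+1}|\ge K^{1/2+\epsilon/2}.
\]

We show by induction that $b_v\ge b_r/D$ for $r\le v\le t$. Let $v>r$, and suppose that this holds at all earlier times. For $r\le s<v$, we have $b_r/D\le b_s\le z_{s+1}\le K^{1/2+\epsilon}$. Hence $\mu_s\ge(1-\epsilon)g\beta b_s/K\ge K^{2/5}$. The sets $J_s$ are disjoint, so (d) gives
\[
b_v\ge(1-4\epsilon)\sum_{u=1}^{D\wedge(v-r)}\mu_{v-u}\ge\frac1D\sum_{u=1}^{D\wedge(v-r)}b_{v-u}.
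\]
The last sum either contains $b_r$ or has $D$ terms, each at least $b_r/D$. This completes the induction. It follows that $z_t\ge b_t\ge b_r/D>K^{1/2}$, contrary to the choice of $t$. The claim is proved.

By the claim, \eqref{eq:star} and (a), each of the disjoint sets $J_0,\dots,J_{K-1}$ has at least two members. This is impossible with $K$ streams. Hence $\PP(|G_K|\ge g)\le1/K$, as required. The comparison with $V_\infty$ follows from Corollary~\ref{cor:main} and Example~\ref{eg:mixed}.
\end{proof}

\section{Proofs of Proposition~\ref{prop:lfnr} and Corollaries~\ref{cor:main} and \ref{cor:fdr}}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In (i), the levels in Theorems~\ref{thm:upper} and \ref{thm:lower} both equal $\log\min\{t,\log K\}+O(1)$, so \eqref{eq:M} gives the formula for $V_t$. For $t\ge\log K$, Algorithm~\ref{alg} does not depend on $t$, which gives uniform optimality. In (ii), both levels equal $\log t$ when $t\le\log d$. For $t=\infty$, the level in Theorem~\ref{thm:lower} lies between $\log\log d$ and $2\log\log d+O(1)$, and \eqref{eq:M} applies again.
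\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lfnr}]
Follow $\delta^*$, except that all streams are deactivated at the first time $s$ at which its choice would give $\mathrm{LFNR}_s>\alpha$. This decision lies in $\mathcal D_\alpha^{\rm LFNR}$.

Consider the unmodified $\delta^*$, constructed as in Appendix~\ref{app:lower}. Let $r=\EE|\RR|=(1-\eta)M(\ell)/\pi_\infty$, which tends to infinity. Then $|\RR|/r\to1$ and $|\{k\in\RR:\sigma_k>t\}|/r\to\pi_\infty$ in $L^2$. The latter set contains $G_t$, and Theorem~\ref{thm:lower} gives $\EE|G_t|/r\ge\pi_\infty-o(1)$. Thus $|G_t|/r\to\pi_\infty$ in $L^1$, and
\[
Z=\Big(\pi_\infty-\frac{|G_t|}{|\RR|\vee1}\Big)_+
\]
satisfies $\EE Z\to0$.

For finite $s\le t$, we have $G_t\subset S_{s+1}\setminus B_s$ and $S_{s+1}\subset\RR$. Hence $\mathrm{LFNR}_s\le1-\pi_\infty+\EE(Z\mid\fil_s)$. By Doob's maximal inequality, the modification is triggered by time $t$ with probability at most $\EE Z/(\alpha-1+\pi_\infty)=o(1)$. It costs at most $|\RR|$ streams, so its expected cost is $o(r)=o(V_t)$ by the Cauchy--Schwarz inequality.
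\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fdr}]
Here $\ell=\log\log K$, and the tracing step makes no deactivations. For large $K$, Example~\ref{eg:mixed} gives $x_k=\pi_\infty$ for all $k$. Theorem~\ref{thm:lower} then gives $\EE|G_\infty|=(\pi_\infty-o(1))K$.

A false detection is caused either by thinning or by a chart computed from $X^0$ crossing its threshold. By the bounds preceding \eqref{eq:GH}, the expected number of false detections is at most $C\eta K$. Every stream with $\sigma_k=0$ is either deactivated by time $H$ or belongs to $B_H$. By \eqref{eq:BH}, at least $\pi_0K/2$ streams are therefore deactivated, with probability tending to one. So the expected proportion of false detections tends to zero. The last assertion follows from Theorem~\ref{thm:lfdr}.
\end{proof}

\end{document}
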